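# Deterministic Cutting Plane Algorithms Need Ω(nL) Aggregated Cuts at High Accuracy, Even for Simple Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ariyawansa and Jiang [2] showed that a volumetric center algorithm solves a two-stage stochastic linear program with $n$ first-stage variables using $O(nL)$ calls to an oracle that returns cuts aggregated over the realizations. Here $L$ measures the accuracy. The classical matching lower bound uses maxima of $n$ functions and so calls for a large second stage. It leaves open whether fewer calls suffice when the second stage is small and the realizations are many. We study simple recourse with a single second-stage row and random technology. We prove that a deterministic algorithm which sees the realizations only through exact aggregated cuts needs $\Omega(nL)$ calls to reach accuracy $2^{-L}$, provided $L\ge Cn\log n$ for an absolute constant $C$. For all $L\ge C\log n$ it needs $\Omega(nL/\log n)$ calls. The hard problems have $O(n^2L)$ realizations. The bounds extend to every fixed complete recourse with a nonlinear value function, and in particular to least absolute deviations regression over a cube with a first-order oracle.

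*Key words:* Stochastic programming, simple recourse, cutting planes, oracle complexity, volumetric center, least absolute deviations.

## 1 Introduction

We are concerned with the two-stage stochastic linear program

$$\begin{array}{rl}\text{minimize} & \mathcal Q(x):=\sum_{l=1}^K p^l\,Q(x,h^l,T^l)\\ \text{subject to} & x\in[0,1]^n,\end{array}\tag{1}$$

where $p^1,\dots,p^K$ are probabilities, $h^l\in\mathbb R$, $T^l\in\mathbb R^{1\times n}$, and

$$Q(x,h,T):=\min\{y_1: y_1-y_2=h-Tx,\ y\ge0\}=(h-Tx)_+ .\tag{2}$$

The data are real numbers, scaled so that

$$|h^l|+\|T^l\|_1\le 1,\qquad l=1,\dots,K.\tag{3}$$

The second stage has one row and two variables, and simply charges for a shortage. We call the positive part of an affine function a *hinge*.

The algorithms we consider are deterministic and learn about the realizations only from an oracle. Given $x\in[0,1]^n$, the oracle returns $\mathcal Q(x)$ and a subgradient of $\mathcal Q$ at $x$. This is the exact optimality cut of Van Slyke and Wets [12]. Computation between calls is unrestricted. An algorithm *solves* (1,2,3) if it outputs a feasible point whose value is within $2^{-L}$ of the optimum.

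Ariyawansa and Jiang [2] gave cutting plane algorithms for general two-stage programs based on ellipsoids, volumetric centers and analytic centers. These make $O(n^2L)$, $O(nL)$ and $O(nL^2)$ oracle calls respectively, and the oracle above is one admissible implementation of theirs. By (3), the set of feasible $(x,\theta)$ with $\mathcal Q(x)\le\theta\le\min\mathcal Q+2^{-L}$ contains a ball of radius $2^{-L-2}$. So for $L\ge\log n$ the volumetric center method (Vaidya [11], Anstreicher [1], and [2, Theorem 14]) solves (1,2,3) with $O(nL)$ calls. This count does not improve as the second stage becomes smaller, and we ask whether some other algorithm does better.

For general convex functions, Nemirovski and Yudin [9] proved that $\Omega(nL)$ calls are necessary. Braun, Guzmán and Pokutta [3] obtained the same bound for randomized algorithms. The hard functions are maxima $\max_i f_i(x_i)$, so that one answer reveals one coordinate. A sum of hinges behaves differently. Each of its kinks extends along a whole hyperplane, and every violated row contributes to every answer. For example, if each $T^l$ has one nonzero entry, all coordinates can be bisected at once and $O(L)$ calls suffice.

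The lower bounds we know for sums do not settle the matter. Those for least squares [8] stop at order $n$. That of Dong et al. [7, Theorem 1.3] counts calls to individual terms on disjoint sets of coordinates, all of which one aggregated call would answer. Woodworth and Srebro [13] and Diakonikolas and Kornowski [6] obtain bounds polynomial in the reciprocal of the tolerance, which requires the dimension to grow as the tolerance shrinks. Chen and Dereziński [5] count the labels read in a regression problem. We know of no earlier bound for sums of hinges that grows like the product of $n$ and $L$.

In this paper we show that $\Omega(nL)$ calls are necessary for (1,2,3) when $L\ge Cn\log n$ (Theorem 10). In that range the number of calls made by the volumetric center algorithm is therefore optimal among deterministic algorithms, up to a constant factor, already for the smallest nontrivial second stage. For all $L\ge C\log n$ it is optimal up to a factor $O(\log n)$ (Theorem 11). Our problems have optimal value zero. The first result thus also says that, for solving linear inequalities to high accuracy, a weighted sum of *all* violated inequalities is in the worst case worth only a constant number of single violated inequalities.

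Several ingredients come from earlier work. Resisting oracles, nested intervals and chains of orthogonal directions are from [8,9]. Restarting a chain on a smaller scale, as in §4, follows the treatment of strongly convex problems in [9]. Describing a class of functions by the finite data it can interpolate is the viewpoint of Taylor, Hendrickx and Glineur [10]. Bubeck et al. [4] hide one function behind another by taking a maximum. Our new tools are a way of hiding by addition alone, and an arrangement that orders $m^2$ searches using only $O(m)$ levels of weight.

We develop the interpolation results in §2. The two classes of hard problems are described and analyzed in §§3 and 4. Other second-stage programs are treated in §5.

## 2 Interpolation by sums of hinges

Our resisting oracles answer according to a smooth function. Only afterwards do we construct a sum of hinges that gives exactly the same answers.

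We work in $\mathbb R^D$ with Euclidean norm $|\cdot|$. The first coordinate of $z$ is $z_0$, and $\Pi:=\{z:z_0=1\}$. "Near $z$" means on a neighborhood of $z$ in $\Pi$, and "homogeneous" means positively homogeneous of degree 2. We write $[F]$ for the Lipschitz constant of $\nabla F$ on $\mathbb R^D$. Fix $\tau>0$ with $\tau\le\min\{\tau_0,1/D\}$, where $\tau_0\le1/8$ is an absolute constant chosen in Lemma 3. Put $\lambda:=\tau^{20}$.

Let $F$ be a $C^1$ function and let $Y\subset\Pi$ be finite. We say that $F$ is *realizable on $Y$* if there are finitely many affine functions $f_l$, none of them zero at a point of $Y$, such that the restrictions to $\Pi$ of $F$ and $\sum_l(f_l)_+$ have the same value and gradient at each point of $Y$. We say that $F$ is *realizable* if this holds whenever $|Y|\le1/\tau$. Realizable functions are nonnegative on $\Pi$.

For fixed $Y$, the lists of values and gradients obtained in this way form a convex cone in a finite-dimensional space. The mean of a bounded random vector with values in a finite-dimensional convex set belongs to that set. Hence realizability on $Y$ is preserved by nonnegative combinations and by the expectations taken below. Realizability is also preserved by composition with a linear map that leaves $z_0$ unchanged.

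**Lemma 1** *Let $\psi:\mathbb R\to\mathbb R$ be convex, $C^1$ and zero on a half-line, and let $f$ be affine. Then $\psi\circ f$ is realizable.*

**PROOF.** By symmetry assume that $\psi$ vanishes on a left half-line. Let $t_1<\dots<t_r$ be the values of $f$ on $Y$, and take $t_0<t_1$ in that half-line. Let $P_k$ be the tangent to $\psi$ at $t_k$, so that $P_0=0$. Each difference $P_k-P_{k-1}$ is either identically zero or changes from negative to positive strictly between $t_{k-1}$ and $t_k$. The positive parts of the nonzero differences therefore add up to $P_j$ in a neighborhood of $t_j$. Compose them with $f$. □

Let $a$ be uniformly distributed on $[-D^{-1/2},D^{-1/2}]^D$, so that $|a|\le1$. For a linear form $\ell$ define

$$R_\ell(z):=E\big[(\ell(z)+\tau a^{\mathsf T}z)_+^2\big].$$

This function is homogeneous, and it is realizable by Lemma 1. Differentiation and Jensen's inequality give

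$$[R_\ell]\le2(|\ell|+1)^2,\qquad R_\ell\ge\ell_+^2.\tag{4}$$

**Lemma 2** *Let $b$ be a $C^1$ function with $[b]\le\tau^8/4$ that vanishes on $\{z:\ell(z)\le\tau|z|\}$. Then $R_\ell+b$ is realizable.*

**PROOF.** Fix $Y$ with $|Y|\le1/\tau$ and write $g(z):=\ell(z)+\tau a^{\mathsf T}z$. Call $g$ *good* if $|g|\ge\tau^4$ and $|g(z-z')|\ge\tau^4|z-z'|$ for all $z,z'\in Y$.

A unit vector $v$ has a coordinate with $|v_j|\ge D^{-1/2}$. Then $\tau a_jv_j$ is uniform on an interval of length at least $2\tau/D$, so $|g(v)|<\tau^4$ has probability at most $D\tau^3\le\tau^2$. Goodness follows from at most $\binom{|Y|}2+1\le\tau^{-2}/2$ conditions of the form $|g(v)|\ge\tau^4$. Hence $g$ is good with some probability $p\ge1/2$.

Now $R_\ell+b$ is the mean of the function that equals $g_+^2+b/p$ for good $g$ and $g_+^2$ otherwise. By Lemma 1 it suffices to realize $g_+^2+b/p$ on $Y$ for a good $g$. Note that $b$ and $\nabla b$ vanish on $\{g\le0\}$, and that $[b/p]\le\tau^8/2$.

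If $g\le0$ on $Y$, the empty sum works. Otherwise list the points of $Y$ with $g>0$ as $z^1,\dots,z^r$, in increasing order of $t_k:=g(z^k)$. Let $z^0$ be the orthogonal projection of $z^1$ onto $\{g=0\}$, and let $t_0:=0$. With $d_k:=|z^k-z^{k-1}|$ we have $t_k-t_{k-1}\ge\tau^4d_k>0$.

Let $B_k$ be the first-order Taylor polynomial of $b/p$ at $z^k$. That of $g_+^2+b/p$ is $P_k:=2t_kg-t_k^2+B_k$, and $P_0=0$. Put

$$f_k:=P_k-P_{k-1}=(t_k-t_{k-1})(2g-t_k-t_{k-1})+(B_k-B_{k-1}).\tag{5}$$

Take $z\in Y$ and let $\rho:=\max\{d_k,|z-z^k|\}$. Since $g(z)\notin(t_{k-1},t_k)$,

$$|2g(z)-t_k-t_{k-1}|\ge\max\{t_k-t_{k-1},\,|g(z)-t_k|\}\ge\tau^4\rho .$$

So the first term in (5) has absolute value at least $\tau^8d_k\rho$ at $z$. For the second term,

$$|B_k(z)-B_{k-1}(z)|\le\tfrac12\tau^8\big(\tfrac12d_k^2+d_k|z-z^k|\big)\le\tfrac34\tau^8d_k\rho .$$

Thus $f_k$ is positive at $z^k,\dots,z^r$ and negative on the rest of $Y$. Consequently $\sum_k(f_k)_+$ equals $P_j$ near $z^j$ for $j\ge1$, and vanishes near the other points of $Y$. □

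Fix a $C^2$ function $\zeta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For a list $\mathcal L$ of linear forms let

$$R_{\mathcal L}:=\sum_{\ell\in\mathcal L}R_\ell,\qquad\chi_{\mathcal L}(z):=\prod_{\ell\in\mathcal L}\zeta\Big(\frac{\ell(z)}{\tau|z|}\Big).$$

We say that $z\in\Pi$ *violates* $\ell$ if $\ell(z)>2\tau|z|$, and *satisfies* $\ell$ if $\ell(z)<-\tau|z|$. If $z$ violates a form of $\mathcal L$, then $\chi_{\mathcal L}=0$ near $z$. If $z$ satisfies $\ell$, then near $z$ we have $R_\ell=0$ and the factor of $\ell$ in $\chi_{\mathcal L}$ equals 1.

The next lemma lets us erase a function of small weight wherever a form of larger weight is violated.

**Lemma 3** *Let $\mathcal L$ consist of at most $1/\tau$ forms of norm at most $1/\tau$, and let $G-\tau R_{\mathcal L}$ be realizable. Let $H$ be realizable and homogeneous with $[H]\le\tau^{-3}$. Then $G+\lambda\chi_{\mathcal L}H$ is realizable, and $[\lambda\chi_{\mathcal L}H]\le1$.*

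**PROOF.** Let $\mathcal L=(\ell_1,\dots,\ell_r)$, and let $\chi_j$ be the product of the first $j$ factors, with $\chi_0:=1$. Each factor has gradient $O(\tau^{-2}/|z|)$ and Hessian $O(\tau^{-4}/|z|^2)$, with absolute constants. So $\chi_j$ has gradient $O(\tau^{-3}/|z|)$ and Hessian $O(\tau^{-6}/|z|^2)$.

Homogeneity gives $|\nabla H(z)|\le[H]|z|$ and $|H(z)|\le[H]|z|^2/2$. By the product rule $\chi_jH$, extended by zero at the origin, is $C^1$ with $[\chi_jH]=O(\tau^{-6})[H]$. Choose $\tau_0$ so that this is at most $\tau^{-7}[H]\le\tau^{-10}$. The second assertion follows.

The function $b_j:=\tau^{19}(\chi_j-\chi_{j-1})H$ vanishes where $\ell_j(z)\le\tau|z|$, and $[b_j]\le2\tau^9\le\tau^8/4$. Finally,

$$G+\lambda\chi_{\mathcal L}H=(G-\tau R_{\mathcal L})+\tau\sum_{j=1}^r(R_{\ell_j}+b_j)+\lambda H,$$

and every term on the right is realizable, by hypothesis or by Lemma 2. □

**Lemma 4** *Suppose that $\max\{242n^5,\,N+2n+1\}\le1/\tau$. Let $\iota:\mathbb R^n\to\Pi$ be affine with $|\iota(\pm2ne_j)|\le11n^2$ for all coordinate vectors $e_j$. Let $F$ be realizable and homogeneous with $[F]\le1/\tau$, and let $F(\iota(x^*))=0$ for some $x^*\in[0,1]^n$. Then for any $N$ points of $[0,1]^n$ there is a problem (1,2,3) such that*

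*(a) $K\le(n+1)(N+2n+1)+1$ and the optimal value is zero, and*

*(b) $\mathcal Q$ is affine in a neighborhood of each of the $N$ points, and has the same value and gradient at that point as $\tau^2F\circ\iota$.*

**PROOF.** Realize $F$ on the images under $\iota$ of the $N$ points, of $x^*$, and of the points $\pm2ne_j$. Composing with $\iota$ gives affine functions $f_l(x)=h^l-T^lx$. By Carathéodory's theorem for cones, at most $(n+1)(N+2n+1)$ of them are needed, after rescaling. Discard those that are negative at all $N$ points.

Each remaining $f_l$ is positive somewhere in the cube, so $h^l>-t$, where $t:=n\|T^l\|_\infty$. At one of the points $\pm2ne_j$ it takes the value $h^l+2t$. This is at least half of $\nu_l:=|h^l|+\|T^l\|_1$. Therefore

$$\sum_l\nu_l\le2\sum_{j,\pm}F(\iota(\pm2ne_j))\le242n^5/\tau\le\tau^{-2}.$$

Give the realization $(h^l,T^l)/\nu_l$ probability $\tau^2\nu_l$, and give any remaining probability to $(0,0)$. Then (b) holds and $\mathcal Q(x^*)=0$. □

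## 3 A class of hard problems based on bisection

Lemma 3 can force an algorithm to carry out one-dimensional searches one after another. However, hiding a search behind one of $J$ steps reduces its weight by a factor $2^{\Theta(J)}$. A single sequence of searches would thus give a bound of order $L$ only.

We use instead $m$ *phases* of $m$ searches each, and give search $i$ of phase $s$ the weight $\lambda^{s+i-1}$. The first searches of phase $s+1$ are then heavier than the last searches of phase $s$, and must be hidden by other means. For this purpose all inequalities of phase $s+1$ are relaxed by an amount $\gamma$. This amount is large unless the algorithm has found a certain number $v_s$, and $v_s$ is concealed by the searches of phase $s$.

### 3.1 The description of the problems

Let $n\ge9$ and $m:=\lfloor n/3\rfloor$. Let $J\ge\log_2m$ be an integer, and put

$$\mu:=100^{-J},\qquad\tau:=\mu^{18},\qquad D:=3m+2 .$$

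We take $J$ large enough that $\tau\le\tau_0$. Since $m\le2^J$, we have $20m\le1/\mu$ and $16(mJ+1)\le1/\mu$.

Write $z=(z_0,\xi,\gamma,u,w)$ with $\xi,u,w\in\mathbb R^m$ and $\gamma\in\mathbb R$. Call $z\in\Pi$ *admissible* if $u,w\in[0,1]^m$. With $x',x'',x'''$ the first three groups of $m$ coordinates of $x$, and $e$ the vector of ones, let

$$\iota(x):=(1,\,2x'-e,\,0,\,x'',\,x''').$$

**(i) Blocks.** Let $r_k:=100^{-k}$ and $c_0:=0$. A *block* for the coordinate $\xi_i$ consists of *levels* $(\alpha_k,\beta_k,c_k)$, $k=1,\dots,J$, such that the intervals $I_k:=[c_k-r_k,c_k+r_k]$ obey

$$I_k\subset[\alpha_k,\beta_k]\subset I_{k-1}.$$

Its list $\mathcal L$ consists of the $2J$ forms

$$\ell_k^-:=\alpha_kz_0-\xi_i-16^k\gamma,\qquad\ell_k^+:=\xi_i-\beta_kz_0-16^k\gamma .$$

For a given $k$, put $b_j:=c_j-r_j$ for $j<k$, $b_k:=\alpha_k$, and $\Delta_j:=b_j-b_{j-1}\ge0$. Define

$$\phi_k(t):=(b_0-t)_+^2+\sum_{j=1}^k3^{-j}S_j(t),\qquad S_j(t):=\sum_{d=0}^3(-1)^d\binom3d(b_j-d\Delta_j-t)_+^2 .$$

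The quadratic B-spline $S_j$ vanishes outside $[b_{j-1}-2\Delta_j,\,b_j]$. On $\Pi$ let

$$G_k^-(z):=E\big[\phi_k(\xi_i+16^k\gamma-\tau a^{\mathsf T}z)\big].$$

This is a linear combination of functions $R_\ell$ with $\ell=bz_0-\xi_i-16^k\gamma$ and $b\in[-5,1]$. The same combination defines $G_k^-$ on all of $\mathbb R^D$. Define $G_k^+$ in the same way after reflecting $\xi_i$ and all the intervals about zero. The function of the block is $G:=\sum_{k=1}^J(G_k^-+G_k^+)$.

**(ii) Phases.** Phase $s\in\{1,\dots,m\}$ has one block for each coordinate $\xi_i$, with list $\mathcal L_{s,i}$ and function $G_{s,i}$. Let $c^s\in\mathbb R^m$ collect the last centers $c_J$ of these blocks. The phase also has a number $v_s$ in the grid $V:=\{0,\mu,2\mu,\dots,1\}$.

For $v\in V$ put $g_{s,v}:=w_s-2vu_s+v^2z_0$. At admissible points

$$g_{s,v}=w_s-u_s^2+(u_s-v)^2\in[-1,2].\tag{6}$$

Let $\mathcal B_s$ be the list of forms

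$$\pm\xi_i-2z_0-\gamma\quad(i=1,\dots,m),\qquad-\gamma-\mu^3g_{s,v}-\mu^6z_0\quad(v\in V).\tag{7}$$

It depends neither on the levels nor on $v_s$. Let $U_s$ be the linear map that fixes $z_0,u,w$ and sends

$$\xi\mapsto(\xi-c^sz_0)/\mu,\qquad\gamma\mapsto(\gamma+\mu^3g_{s,v_s})/\mu^8 .\tag{8}$$

Starting from $F_{m+1}:=0$, define by downward recursion

$$\begin{aligned}W_{s,m+1}&:=(\mu^3g_{s,v_s}-\gamma)_+^2,\\ W_{s,i}&:=G_{s,i}+\lambda\chi_{\mathcal L_{s,i}}W_{s,i+1},\\ F_s&:=R_{\mathcal B_s}+\lambda\chi_{\mathcal B_s}\cdot(W_{s,1}+F_{s+1}\circ U_s).\end{aligned}\tag{9}$$

For $x\in[0,1]^n$ write $z^1(x):=\iota(x)$ and $z^{s+1}(x):=U_sz^s(x)$. All these points are admissible.

**(iii) The resisting oracle.** The oracle answers $m^2J$ queries, $mJ$ in each phase. When phase $s$ begins, the data of all earlier phases are fixed. A block of phase $s$ is *open* while some of its levels are not fixed. Put $\pi_t:=\frac14-2t\mu$, so that $\pi_t\ge\frac18$ for $t\le mJ+1$. Let $x$ be query $t$ of phase $s$, and let $z:=z^s(x)$.

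*Case 1.* $z$ violates a form of $\mathcal B_s$, or $\gamma\ge1$. Nothing is fixed.

*Case 2.* Otherwise. We say that $z$ *passes* an open block $i$, with first unfixed level $k$, if

$$16^k\gamma\ge|\xi_i-c_{k-1}|+\pi_tr_{k-1}.\tag{10}$$

*Subcase 2.1.* $z$ passes every open block. Nothing is fixed.

*Subcase 2.2.* Let $i$ be the first open block that $z$ does not pass. We fix its first unfixed level $k$. Write $c:=c_{k-1}$ and $r:=r_{k-1}$. If $\xi_i\le c$, set

$$\alpha_k:=c+(\pi_t+\mu)r,\qquad\beta_k:=c+r,\qquad c_k\in\{c+r/2,\ c+3r/4\},\tag{11}$$

choosing $c_k$ so that

$$|\xi_i\pm16^j\gamma-c_k|>6r_k\quad\text{for both signs and all }j>k.\tag{12}$$

Such a choice exists. Otherwise both $[c+0.44r,c+0.56r]$ and $[c+0.69r,c+0.81r]$ would contain a number of the form $\xi_i+16^j|\gamma|$. The distances of these two numbers from $\xi_i$ would be distinct with ratio less than 2, which is impossible. If $\xi_i>c$, use the mirror image of (11) about $c$.

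After the last query of the phase, fix the remaining levels by (11), with $t:=mJ+1$ and either choice of $c_k$. Then choose $v_s\in V$ with

$$|u_s-v_s|\ge\mu\quad\text{at every query of phase }s.\tag{13}$$

This is possible because each query excludes at most two grid points and $2mJ<|V|$.

The answer to a query $x$ is the value and gradient of $\tau^2F_1\circ\iota$ at $x$. Lemma 8 shows that these are already determined when the answer is due.

### 3.2 The complexity of the problems

**Lemma 5** *The function $G$ and list $\mathcal L$ of a block have the following properties.*

*(a) $G-\tau R_{\mathcal L}$ is realizable, and $[G]\le80J\cdot256^J$.*

*(b) If $z\in\Pi$ satisfies $\ell_k^\pm$, then $G_k^\pm$ vanishes near $z$.*

*(c) If $z\in\Pi$ obeys (12) and $\tau|z|<r_k$, then near $z$ the function $G$ depends only on levels $1,\dots,k$.*

**PROOF.** By symmetry we consider only the functions $G_k^-$.

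(a) On the three consecutive intervals of length $\Delta_j$ that end at $b_j$, the function $S_j''/2$ takes the values $1,-2,1$. The last of these intervals is $(b_{j-1},b_j)$. Since $3^{-(j-1)}-2\cdot3^{-j}=3^{-j}$, induction on the partial sums gives $\phi_k''/2\ge3^{-k}\ge\tau$ almost everywhere on $(-\infty,\alpha_k)$. So $\phi_k(t)-\tau(\alpha_k-t)_+^2$ is convex, $C^1$ and zero for $t\ge\alpha_k$. Lemma 1 shows that $G_k^--\tau R_{\ell_k^-}$ is realizable.

Each of the $2J$ functions $G_k^\pm$ is a combination of functions $R_\ell$ whose coefficients have absolute sum at most 5. By (4), each of these has $[R_\ell]\le8\cdot256^J$.

(b) This holds because $\phi_k$ vanishes on $[\alpha_k,\infty)$.

(c) Levels beyond $k$ enter only through the terms $S_{j'}$ of $\phi_j$ with $k<j'\le j$. For such a term $b_{j'-1},b_{j'}\in I_k$, so it vanishes outside $[c_k-5r_k,c_k+r_k]$. By (12), its argument stays outside this interval near $z$, for every $a$. □

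**Lemma 6** *Each $F_s$ is realizable and homogeneous, with $[F_s]\le1/\tau$.*

**PROOF.** The function $W_{s,m+1}$ is realizable by Lemma 1, and $[W_{s,m+1}]\le8$. Lemmas 3 and 5(a) show in turn that each $W_{s,i}$ is realizable, with $[W_{s,i}]\le80J\cdot256^J+1\le1/\tau$.

From (8), $\|U_s\|\le\mu^{-9}$. If the assertion holds for $s+1$, it follows that $[W_{s,1}+F_{s+1}\circ U_s]\le\tau^{-1}+\tau^{-2}\le\tau^{-3}$. The list $\mathcal B_s$ has at most $2/\mu$ forms, each of norm at most 3. Lemma 3 and (4) now show that $F_s$ is realizable, with $[F_s]\le64/\mu+1\le1/\tau$. Homogeneity is clear from (9). □

Call an admissible point *high* if $\gamma\ge2(1+\|\xi\|_\infty)$.

**Lemma 7** *Let $z$ be admissible and violate no form of $\mathcal B_s$. Then*

*(a) $|z|\le10m\max\{1,\gamma\}$,*

*(b) if $\gamma\ge1$, then $W_{s,1}$ vanishes near $z$, and*

*(c) if $\gamma\ge1$ or $|u_s-v_s|\ge\mu$, then $U_sz$ is high.*

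*Moreover, every $F_s$ vanishes near every high point.*

**PROOF.** (a) By (7), $0\le|\xi_i|\le2+\gamma+2\tau|z|$. With $\bar\gamma:=\max\{1,\gamma\}$, both $|\xi_i|$ and $|\gamma|$ are therefore at most $3\bar\gamma+2\tau|z|$. Hence $|z|\le(5m+4)\bar\gamma+2(m+1)\tau|z|$, which gives (a).

(b) Each form of a block is at most $1+|\xi_i|-16\gamma\le-12\gamma+2\tau|z|$ at $z$, so it is satisfied by (a). Also $\mu^3g_{s,v_s}<\gamma$ by (6). Apply Lemma 5(b).

(c) We first show that

$$\gamma+\mu^3g_{s,v_s}\ge\mu^6|z|.\tag{14}$$

If $\gamma\ge1$, the left side is at least $\gamma/2$, and (14) follows from (a). Otherwise $|z|\le10m\le1/(2\mu)$. Take $v\in V$ with $|u_s-v|\le\mu/2$. By (6), $g_{s,v_s}-g_{s,v}\ge\frac34\mu^2$. The form in (7) belonging to $v$ is not violated, so

$$\gamma+\mu^3g_{s,v_s}\ge\tfrac34\mu^5-\mu^6-2\tau|z|\ge\tfrac12\mu^5\ge\mu^6|z|.$$

By (8) and (14), the components $\xi',\gamma'$ of $U_sz$ obey $\gamma'\ge|z|/\mu^2$ and $1+\|\xi'\|_\infty\le3|z|/\mu$. Thus $U_sz$ is high.

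Finally, a high point has $|z|\le2m\gamma$, and every form in (7) is at most $-\gamma/2$ there. So it satisfies all these forms, and $R_{\mathcal B_s}$ vanishes near it. The last assertion follows from (b), (c) and downward induction on $s$. □

**Lemma 8** *Once the oracle has processed a query $x$, the value and gradient of $F_1\circ\iota$ at $x$ do not depend on the later queries.*

**PROOF.** Let $x$ be query $t$ of phase $s$ and let $z:=z^s(x)$. The earlier phases are fixed, so it suffices to show that $F_s$ is determined near $z$. If $z$ violates a form of $\mathcal B_s$, then $F_s=R_{\mathcal B_s}$ near $z$.

Suppose that it violates none. By (13) and Lemma 7, $F_{s+1}\circ U_s$ will vanish near $z$, whatever the later queries are. It remains to consider $W_{s,1}$. If $\gamma\ge1$, it vanishes near $z$ by Lemma 7(b). So assume that Case 2 applies. Then $2\tau|z|<\mu^2$ by Lemma 7(a).

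Consider an open block that $z$ passes, with first unfixed level $k$. Write $c:=c_{k-1}$ and $r:=r_{k-1}$. Level $k$ is fixed at a time $t'>t$, and $\pi_{t'}+\mu\le\pi_t-\mu$. Whichever side is then chosen,

$$\alpha_k\le c+(\pi_t-\mu)r,\qquad\beta_k\ge c-(\pi_t-\mu)r .$$

So (10) gives $\ell_k^\pm(z)\le-\mu r\le-\mu^2$. For $j>k$ it gives

$$\ell_j^\pm(z)\le r+|\xi_i-c|-16\big(|\xi_i-c|+r/8\big)\le-r .$$

Thus $z$ satisfies the forms of all unfixed levels of this block. By Lemma 5(b), both $G_{s,i}$ and $\chi_{\mathcal L_{s,i}}$ are determined near $z$. The same is trivially true of a block that is not open.

In Subcase 2.1 this accounts for every block. At least one block is open, because fewer than $mJ$ levels have been fixed. Hence (10) gives $\gamma\ge16^{-J}r_{J-1}/8\ge\mu^2>2\mu^3$. By (6), $W_{s,m+1}$ vanishes near $z$ for every choice of $v_s$.

In Subcase 2.2 it accounts for the blocks before the block $i$ whose level $k$ has just been fixed. The function $G_{s,i}$ is determined near $z$ by (12) and Lemma 5(c). Since (10) fails, (11) shows that one of $\ell_k^\pm(z)$ exceeds $\mu r_{k-1}\ge\mu^2$. This form is violated, so $\chi_{\mathcal L_{s,i}}$ vanishes near $z$ and removes $W_{s,i+1}$ from (9). □

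**Lemma 9** *The final function $F_1\circ\iota$ vanishes at some $x^*\in[0,1]^n$, and is at least $\tau^{41m}$ at every query.*

**PROOF.** Put $\xi^{m+1}:=0$ and $\xi^s:=c^s+\mu\xi^{s+1}$. By downward induction, $\xi_i^s$ lies in the interval $I_J\subset[-1,1]$ of block $i$ of phase $s$. Choose $x^*$ so that $\iota(x^*)$ has $\xi=\xi^1$, $u_s=v_s$ and $w_s=v_s^2$ for all $s$. There $g_{s,v}=(v_s-v)^2$, so $z^s(x^*)$ has $\xi=\xi^s$ and $\gamma=0$. At $z^s(x^*)$ the forms (7) are at most $-\mu^6$, and by (11) the forms of the blocks of phase $s$ are at most $-\mu$. All of them are satisfied, and $W_{s,m+1}=0$. Hence $F_1(\iota(x^*))=0$.

Now let $x$ be a query. Expanding (9) writes $F_1(\iota(x))$ as a sum of the nonnegative terms $R_{\mathcal B_s}$, $G_{s,i}$ and $W_{s,m+1}$, evaluated at $z^s(x)$. Each term is multiplied by some of the functions $\chi$ and by a weight of at least $\lambda^{2m}=\tau^{40m}$.

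Suppose that a form $\ell$ of some phase $s$ has $\ell(z^s(x))>\tau|z^s(x)|$. Take the first list containing such a form, in the order $\mathcal B_1,\mathcal L_{1,1},\dots,\mathcal L_{1,m},\mathcal B_2,\dots$. All the functions $\chi$ multiplying its term equal 1. By (4) and Lemma 5(a), the term is at least $\tau^3$. So $F_1(\iota(x))\ge\tau^{40m+3}\ge\tau^{41m}$.

Otherwise all the functions $\chi$ equal 1. Let $\gamma^s$ be the $\gamma$-component of $z^s(x)$, and let $\varepsilon:=\max_s(\mu^3g_{s,v_s}-\gamma^s)_+$. Then $F_1(\iota(x))\ge\tau^{40m}\varepsilon^2$. We have $\gamma^1=0$, and (8) gives $\gamma^{s+1}\le(2\gamma^s+\varepsilon)/\mu^8$. By induction $\gamma^{s+1}\le\mu^{-9s}\varepsilon$. If $s$ is the phase of $x$, then $z^{s+1}(x)$ is high by (13) and Lemma 7(c), so $\gamma^{s+1}\ge1$. Hence $\varepsilon^2\ge\mu^{18m}=\tau^m$. □

**Theorem 10** *There is an absolute constant $C_1$ with the following property. Let $n\ge9$ and $L\ge C_1n\log n$. For every deterministic algorithm that makes fewer than $nL/48000$ oracle calls, there is a problem (1,2,3) with $K=O(n^2L)$ and optimal value zero on which $\mathcal Q>2^{-L}$ at every query and at the output.*

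**PROOF.** Let $J:=\lfloor L/(6000m)\rfloor$. If $C_1$ is large enough, then $J\ge\log_2m$ and $\tau\le\tau_0$. Since $m\ge n/4$, we have $N:=m^2J\ge mL/12000\ge nL/48000$.

Run the algorithm against the resisting oracle. Treat its output as one more query, and repeat that query until there are $N$. By Lemma 8, all answers agree with the final function $\tau^2F_1\circ\iota$.

The hypotheses of Lemma 4 hold by Lemmas 6 and 9, together with $n\le4\cdot2^J$ and $N\le8^J$. On the problem supplied by that lemma the true oracle gives the same answers. So the algorithm makes the same queries and returns the same output. At all these points

$$\mathcal Q\ge\tau^{41m+2}\ge100^{-756mJ}>2^{-6000mJ}\ge2^{-L}.\qquad\square$$

Since $\mathcal Q$ is affine in a neighborhood of each query, the theorem remains true if the oracle returns all local information about $\mathcal Q$.

## 4 A class of hard problems based on orthogonal chains

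We now treat $L<C_1n\log n$. Each phase will last about $n/2$ queries and will cost a factor $n^{O(1)}$ in accuracy.

### 4.1 The description of the problems

In this section $m:=\lfloor n/2\rfloor$, $z=(z_0,\xi)\in\mathbb R^{n+1}$, and $\iota(x):=(1,\,2n(2x-e))$. Let $\tau:=\tau_1n^{-10}$, where $\tau_1$ is a sufficiently small absolute constant. There are $S:=\lfloor L/(50\log_2(1/\tau))\rfloor$ phases.

Let $\mathcal B$ be the list of forms $\pm\xi_i-3nz_0$. Phase $s$ has its own orthonormal vectors $d_1,\dots,d_m\in\mathbb R^n$, and a list $\mathcal C_s$ consisting of

$$\ell_1:=z_0-d_1^{\mathsf T}\xi,\qquad\ell_j:=(d_{j-1}-d_j)^{\mathsf T}\xi-\frac{z_0}{2m}\quad(j=2,\dots,m).$$

Put $c^s:=2\sum_jd_j$ and $U_s(z_0,\xi):=(z_0,\,8n^2(\xi-c^sz_0))$. With $F_{S+1}:=0$, define

$$F_s:=R_{\mathcal B}+\lambda\chi_{\mathcal B}\cdot\big(R_{\mathcal C_s}+\lambda\chi_{\mathcal C_s}\cdot(F_{s+1}\circ U_s)\big).$$

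Define $z^s(x)$ as in §3.

The oracle answers $m$ queries in each phase. At query $t$ of phase $s$ it chooses a unit vector $d_t$ orthogonal to $d_1,\dots,d_{t-1}$ and to the $\xi$-components of $z^s(x)$ for the first $t$ queries $x$ of the phase. These are $2t-1<n$ linear conditions. It then answers according to $\tau^2F_1\circ\iota$.

### 4.2 The complexity of the problems

**Theorem 11** *There are absolute constants $C_2,c_2>0$ with the following property. Let $n\ge9$ and $L\ge C_2\log n$. For every deterministic algorithm that makes fewer than $c_2nL/\log n$ oracle calls, there is a problem (1,2,3) with $K=O(n^2L)$ and optimal value zero on which $\mathcal Q>2^{-L}$ at every query and at the output.*

**PROOF.** By Theorem 10 we may assume that $L<C_1n\log n$. Take $C_2$ large enough that $S\ge1$. Then $N:=mS=\Omega(nL/\log n)$ and $N=O(n^3)$. We have $\|U_s\|=O(n^3)$ and $[R_{\mathcal B}]+[R_{\mathcal C_s}]=O(n^3)$. Two applications of Lemma 3 per phase therefore show that each $F_s$ is realizable and homogeneous, with $[F_s]\le1/\tau$.

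We check that the answers are well defined. Let $x$ be query $t$ of phase $s$, and let $z:=z^s(x)$. If $z$ violates a form of $\mathcal B$, then $F_s=R_{\mathcal B}$ near $z$. Otherwise $|z|\le8n^2$, so $2\tau|z|<1/(2m)$. Since $d_j^{\mathsf T}\xi=0$ for all $j\ge t$,

$$\ell_j(z)=-\frac1{2m}\quad(j>t),\qquad\sum_{j\le t}\ell_j(z)=1-\frac{t-1}{2m}\ge\frac12 .$$

So $z$ satisfies every $\ell_j$ with $j>t$, and violates some $\ell_j$ with $j\le t$. Near $z$ we then have $F_s=R_{\mathcal B}+\lambda\chi_{\mathcal B}\sum_{j\le t}R_{\ell_j}$, which is already determined.

In particular, every query violates some form. As in Lemma 9, take the first list in the nesting that has a form exceeding $\tau|z|$ at the corresponding point $z$. This gives $F_1(\iota(x))\ge\lambda^{2S}\tau^2$.

Next put $\xi^{S+1}:=0$ and $\xi^s:=c^s+\xi^{s+1}/(8n^2)$. By downward induction $|\xi^s|\le2n$ and $|\xi^s-c^s|\le1/(4n)$. All forms of $\mathcal B$ and $\mathcal C_s$ are then at most $-1/(2n)$ at $(1,\xi^s)$, and so are satisfied. Hence $F_1$ vanishes at $(1,\xi^1)$, which equals $\iota(x^*)$ for some $x^*\in[0,1]^n$.

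Apply Lemma 4 as in the proof of Theorem 10. At every query and at the output, $\mathcal Q\ge\tau^{40S+4}>\tau^{50S}\ge2^{-L}$. □

## 5 Application to other second-stage programs

Fix a recourse matrix $M\in\mathbb R^{m_2\times n_2}$ and a cost vector $q\in\mathbb R^{n_2}$, and let

$$\psi(\eta):=\min\{q^{\mathsf T}y:My=\eta,\ y\ge0\}.$$

Assume that $\psi$ is finite everywhere, so that the recourse is complete. If $\psi$ is linear, the expected recourse function is affine and one oracle call suffices. In every other case our bounds apply.

**Theorem 12** *Suppose that $\psi$ is finite everywhere and not linear. Then there is a vector $d$ with $\sigma:=\frac12(\psi(d)+\psi(-d))>0$. Under their respective assumptions on $n$ and $L$, the lower bounds of Theorems 10 and 11 hold for deterministic algorithms that minimize $\sum_lp^l\psi(h^l-T^lx)$ over $[0,1]^n$ to within $\sigma2^{-L}$. The hard problems have $O(n^2L)$ realizations, with entries bounded by $3\|d\|_\infty$.*

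**PROOF.** The function $\psi$ is sublinear. It would be linear if $\psi(d)+\psi(-d)=0$ for all $d$, so a suitable $d$ exists. For $|t|<2$, positive homogeneity gives

$$\tfrac12\psi(td)+\tfrac12\psi(-(2+t)d)=\sigma t_++\psi(-d).$$

Replace each realization $(h^l,T^l)$ of (1,2,3) by the two realizations $(h^ld,\ dT^l)$ and $(-(2+h^l)d,\ -dT^l)$, each with probability $p^l/2$. By (3), the new expected recourse function equals $\sigma\mathcal Q+\psi(-d)$ on a neighborhood of the cube. An algorithm for the new problem therefore solves the old one with the same number of calls. □

Taking $\psi(\eta)=|\eta|$ and $d=1$ gives the same bounds for minimizing $\|Bx-b\|_1$ over the cube to within $2^{-L}$ from values and subgradients, even when $\sum_{i,j}|B_{ij}|\le1$.

For comparison, the numbers of oracle calls for (1,2,3) are as follows.

| Algorithm | Range of $L$ | Oracle calls |
|---|---|---|
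| Ellipsoid [2] | $L\ge\log n$ | $O(n^2L)$ |
| Analytic center [2] | $L\ge\log n$ | $O(nL^2)$ |
| Volumetric center [2] | $L\ge\log n$ | $O(nL)$ |
| Any deterministic algorithm (Theorem 10) | $L\ge C_1n\log n$ | $\Omega(nL)$ |
| Any deterministic algorithm (Theorem 11) | $L\ge C_2\log n$ | $\Omega(nL/\log n)$ |

The lower bounds hold for every larger number of realizations as well, since a realization can be split. They do not apply to algorithms that read the data or receive a separate cut for each realization. We have not proved them for randomized algorithms, because the hinges in Lemma 4 are chosen after the queries are known. We also do not know whether the factor $\log n$ in Theorem 11 can be removed.
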